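# The Smallest Possible Variance of k-Fold Cross-Validation Estimators of an Error Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the variance of the $k$-fold cross-validation (CV) estimator can be under a 0–1 loss. The data are independent and identically distributed, the algorithm is deterministic and ignores the order of its training set, and the folds have a common size $n_2\ge2$. Let $\theta$ be the generalization error and $v=\theta(1-\theta)$. For every such algorithm and every distribution, we prove that the number of CV errors has variance at least $c\min\{n_2v,\sqrt{n_2v}\}$, with $c>0$ absolute. Thresholding at a sample quantile attains this order. For fixed $k$ and $\theta$ bounded away from 0 and 1, the least variance of the CV estimator is therefore of order $n^{-3/2}$. For large folds and such $\theta$, we sharpen the bound on the variance of the count to $(1-o(1))\frac{k}{k-1}\sqrt{n_2v/\pi}$. This is asymptotically exact for $k=2$ and for $k\to\infty$, and within a factor $1+\frac{3}{2(k-1)}$ of the optimum for every other $k$. No positive bound holds for leave-one-out CV or for general bounded losses.

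**Keywords:** cross-validation, generalization error, Hoeffding decomposition, lower bound, sample quantile

## 1. Introduction

Classifiers are commonly judged by their cross-validated error rate, and such a judgment depends on the variance of that rate. The usual reference value is the binomial variance $v/n$, which would be exact if the classifier did not depend on the data.

Markatou, Tian, Biswas and Hripcsak (2005) approximated the variance of CV in terms of the overlaps between training sets and between test sets. For a smooth loss $L(\bar X_S,X)$ of the training mean, their $k$-fold formulas add up, at first order, to
$$\frac1n\{\operatorname{Var}L(\mu,X)+\sigma^2(E L'(\mu,X))^2\}, \tag{1.1}$$
where $\mu$ and $\sigma^2$ are the mean and variance of $X$. They proposed to treat classification by smoothing the 0–1 loss.

In (1.1), training can only add variance. However, each observation is tested in one fold and trains the others. The covariance between these two roles is absent from (1.1), and it can be negative. For data in $[0,1]$, the loss
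$$L(S,z)=(1+z-\bar Z_S)/2 \tag{1.2}$$
makes the $k$-fold estimator identically $1/2$.

We determine how far this cancellation can go when the loss is an indicator. For deterministic, order-invariant algorithms and equal folds of at least two points, it is never complete unless $v=0$. Whenever $nv\ge k$, the variance of the CV estimator is at least
$$c\,\sqrt{v/k}\;n^{-3/2}.$$
For large folds and $v$ bounded away from zero, the least possible variance is asymptotically $\sqrt{2v/\pi}\,n^{-3/2}$ if $k=2$, and $\sqrt{v/(\pi k)}\,n^{-3/2}$ if $k\to\infty$. The lower bounds hold at each distribution and require no smoothness or stability.

The reason is as follows. To cancel the binomial fluctuation of one fold, the rules trained on that fold must change their risks. A classifier can do this only by changing some predictions, and those changes create variance of their own. The main work is to show that the new variance cannot be cancelled in turn.

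Section 2 gives the framework and reviews earlier work. Section 3 proves the lower bounds, and Section 4 gives rules that attain them. Section 5 concludes. Two technical lemmas are in the appendix.

## 2. Framework and Related Work

### 2.1 The Framework and the Cross-Validation Estimator

Let $Z_1,\dots,Z_n$ be independent with law $P$, where $n=kn_2$ and $k\ge2$. Divide them into test sets $S_1^c,\dots,S_k^c$ of size $n_2$. The training sets $S_j$ have size $n_1=n-n_2$, and any two share $Y=n_1-n_2$ points. Let $L(S,z)$ be the loss at $z$ of the rule trained on $S$. Define
$$\hat\mu_j=\frac1{n_2}\sum_{Z_i\in S_j^c}L(S_j,Z_i),\qquad \hat\mu=\frac1k\sum_{j=1}^k\hat\mu_j,\qquad N=n\hat\mu,\qquad \Delta=n\operatorname{Var}\hat\mu .$$
Thus $\operatorname{Var}N=n\Delta$. For a training set $S$ and an independent point $Z$, put
$$R(S)=E[L(S,Z)\mid S],\qquad g(z)=EL(S,z),\qquad \theta=EL(S,Z),\qquad v=\theta(1-\theta).$$
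Norms are $L^2$ norms unless marked otherwise. The letters $c,C$ denote positive constants, which are absolute outside the asymptotic arguments.

### 2.2 Related Work

Nadeau and Bengio (2003), Bengio and Grandvalet (2004) and Markatou et al. (2005) study the estimation of the variance of CV. The covariance between the two roles of an observation appears in the limit theorem of Austern and Zhou (2020).

The closest work is that of O'Connell and Speiser (2026), who expand the variance exactly in Hoeffding components. Proposition 3.1 below is their identity for $k$ folds, rearranged as a sum of squares. They observe that truncating the expansion gives lower bounds. Those bounds depend on the algorithm, and all of them vanish for (1.2). Our weights $s_d$ also occur in Theorem 2 of Pintelas (2026).

Pintelas (2026) and Du et al. (2026) give sharp *upper* bounds on the error of CV about the average risk of the fitted rules. Nachum, Urbanke and Weinberger (2025) prove a mean squared error lower bound of order $\sqrt k/n$ for empirical risk minimizers, at the *worst* distribution. They also bound the covariance of two folds below by $-1/(4n_1)$, which does not exclude zero variance. We know of no published positive lower bound on $\operatorname{Var}\hat\mu$ that depends only on $n$, $k$ and $\theta$.

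Lemmas 3.1 and 3.2 are in the spirit of the theorem of Friedgut, Kalai and Naor (2002) on nearly linear Boolean functions. The exponent $3/2$ is familiar from the mean square of Bahadur's remainder for sample quantiles (Bahadur, 1966; Duttweiler, 1973). Our contribution is that no other rule improves on it, together with the constants.

## 3. Lower Bounds for the Variance

We use the following conditions.

**Assumption 1.** $L(S,z)$ is a square integrable function that is symmetric in the points of $S$.

**Assumption 2.** $L$ takes values in $\{0,1\}$, and $n_2\ge2$.

### 3.1 The Case of a General Loss

Write the Hoeffding (1948) decomposition as
$$L(S,Z)=\theta+\sum_{\emptyset\ne T\subset S}a_{|T|}(T)+\sum_{T\subset S}b_{|T|}(T;Z),$$
where each kernel has mean zero in each argument. In particular $b_0=g-\theta$. Let $\bar b_d$ be the symmetrization of $b_d$ in all its $d+1$ arguments, and set $a_{n_1+1}=0$. Define
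$$A_d=\binom{n_1}{d}\|a_d\|^2,\qquad B_d=\binom{n_1}{d}\|b_d\|^2,\qquad W_d=A_d+B_d,\qquad H=\sum_{d\ge2}W_d .$$
For $d\ge1$, let $W_d(z)$ be the variance carried by the components of order $d$ of $L(\cdot,z)$, and let $H(z)=\sum_{d\ge2}W_d(z)$. Their means are $W_d$ and $H$.

The overlap $Y$ enters through
$$r_d=\binom Yd\Big/\binom{n_1}{d},\qquad s_d=\binom{Y}{d-1}\Big/\binom{n_1-1}{d-1},\qquad w=r_1=\frac{k-2}{k-1}.$$

**Proposition 3.1.** Under Assumption 1,
$$\Delta=\|b_0+n_1a_1\|^2+\sum_{d=2}^{n_1}(1-s_d)W_d+\sum_{d=1}^{n_1}\Xi_d, \tag{3.1}$$
where
$$\Xi_d=(n_2-1)A_{d+1}+(d+1)s_d\binom{n_1}{d}\Big\|\bar b_d+\frac{Y-d+1}{d+1}\,a_{d+1}\Big\|^2 .$$

**Proof.** We have $\Delta=n_2\operatorname{Var}\hat\mu_1+n_1\operatorname{Cov}(\hat\mu_1,\hat\mu_2)$. The component of $N$ on one observation is $b_0+n_1a_1$, which gives the first term of (3.1).

Components on $t=d+1\ge2$ observations contribute $A_t+B_d/n_2$ to $\operatorname{Var}\hat\mu_1$. A set contributes to the covariance only if it has at most one point in each of the two test sets. The total contribution to the covariance is
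$$\binom Yt\|a_t\|^2+2\binom Yd\langle a_t,\bar b_d\rangle+\binom Y{d-1}c_d .$$
Here $c_d$ is the inner product of $b_d$ with the kernel obtained by exchanging its test point and one training point. Expanding $\|\bar b_d\|^2$ gives $c_d=(t\|\bar b_d\|^2-\|b_d\|^2)/d$. After completing the square, the display equals
$$\frac td\binom Y{d-1}\Big\|\bar b_d+\frac{Y-d+1}{t}a_t\Big\|^2-\frac1d\binom Y{d-1}\|b_d\|^2-\frac1t\binom Yd\|a_t\|^2 .$$
Since $\frac{n_1}{d}\binom Y{d-1}=s_d\binom{n_1}{d}$, the contribution to $\Delta$ is $(1-s_d)B_d+(1-s_t)A_t+\Xi_d$. The middle term is absent when $d=n_1$. Summing over $d$ gives (3.1). ∎

We record some consequences for $n_2\ge2$. The number $r_d$ is the probability that $d$ draws without replacement from $n_1$ points miss a given set of $n_2$ points. Likewise, $s_d$ is the probability that $d-1$ draws from $n_1-1$ points miss a given set of $n_2-1$. Hence $r_d\le w^d$ and $0\le r_{d-1}-r_d\le1/(k-1)$. For $d\ge2$,
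$$1-s_d\ge\frac{n_2-1}{n_1-1}\ge\frac1{2(k-1)},\qquad 1-r_{d-1}\le\frac{n_2}{n_2-1}(1-s_d). \tag{3.2}$$
For the last inequality, delete a random point of the given set. A sample that hit the set still hits it with probability at least $1-1/n_2$, and shrinking the population only makes a hit more likely.

It follows that $1-r_d\le4(1-s_d)$ for $d\ge2$, and that
$$H\le2k\Delta,\qquad \sum_{d\ge2}(1-r_d)W_d\le4\Delta,\qquad n_1\|\bar b_1\|^2\le2k\Delta. \tag{3.3}$$
The third bound uses $n_1\|\bar b_1\|^2\le2n_1\|\bar b_1+\frac Y2a_2\|^2+YA_2\le2k\,\Xi_1$.

Finally, let $F$ consist of the first $n_2$ points of $S$, and put $\rho(F)=E[R(S)\mid F]$. The conditional expectation of $N$ given a single fold $F$ is $\sum_{Z_i\in F}g(Z_i)+n_1\rho(F)$. The $k$ folds are independent, so
$$\operatorname{Var}\Big(\sum_{Z_i\in F}g(Z_i)+n_1\rho(F)\Big)\le\frac{\operatorname{Var}N}{k}=n_2\Delta. \tag{3.4}$$

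### 3.2 The 0–1 Loss Case

Identity (3.1) does not control $W_1$, because an antisymmetric $b_1$ cancels between folds. We deal with this by rounding. Let
$$K(u;z)=a_1(u)+b_1(u;z)=E[L(S,z)\mid Z_1=u]-g(z).$$
For independent points $Z_i,Z_i'$ with law $P$, define
$$\kappa_i=K(Z_i;z)-K(Z_i';z),\qquad m_i=\operatorname{sgn}(\kappa_i)1\{|\kappa_i|>1/2\},\qquad e_i=\kappa_i-m_i .$$
Under Assumption 2, $|\kappa_i|\le1$ and $|e_i|\le1/2$. All three variables are symmetrically distributed, and
$$n_1E|m_1|\le4n_1E\kappa_1^2=8W_1(z)\le2. \tag{3.5}$$

**Lemma 3.1.** Let Assumptions 1 and 2 hold, and fix $z$. Obtain $S'$ from $S$ by replacing $Z_1,\dots,Z_q$ with $Z_1',\dots,Z_q'$. Put
$$D=L(S,z)-L(S',z)-\sum_{i\le q}m_i,\qquad \delta=2\sum_{d\ge2}\Big\{1-\binom{n_1-q}{d}\Big/\binom{n_1}{d}\Big\}W_d(z).$$
Then $qEe_1^2\le11\delta$, and $E|D|^p\le12\delta$ for $1\le p\le2$.

**Proof.** Write $L(S,z)-L(S',z)=\sum_{i\le q}\kappa_i+V$. Then $EV^2=\delta$ and $E[V\mid Z_i,Z_i']=0$. The left side is an integer, so
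$$1-2\pi^2\delta\le E\cos2\pi V=E\cos\Big(2\pi\sum_{i\le q}\kappa_i\Big)=(E\cos2\pi e_1)^q .$$
The quantity $E\cos2\pi e_1=E\cos2\pi\kappa_1$ is the squared modulus of a characteristic function, so it is nonnegative. It is at most $1-8Ee_1^2$.

Let $x=qEe_1^2$, so that $x\le qE\kappa_1^2\le1/2$. By concavity,
$$2\pi^2\delta\ge1-\exp(-8x)\ge2(1-\exp(-4))x .$$
Thus $x\le11\delta$. Now $D=V+\sum_{i\le q}e_i$ gives $ED^2=\delta+x\le12\delta$. Since $D$ is an integer, $|D|^p\le D^2$. ∎

The next lemma shows that a small CV variance forces the loss to be nearly a function of the test point alone.

**Lemma 3.2.** Under Assumptions 1 and 2, if $k\Delta\le\eta v$ with $0<\eta\le1$, then $W_1+H\le C\eta^{1/3}v$.

**Proof.** By (3.3), $H\le2\eta v$. Replacing $L$ by $1-L$ if necessary, assume $\theta\le1/2$, so that $\theta\le2v$.

Apply Lemma 3.1 with $q=n_1$, for which $\delta=2H(z)$. Let $\lambda=n_1E|m_1|\le2$. The probability that exactly two of the $m_i$ are nonzero and have the same sign is
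$$\frac12\binom{n_1}{2}\Big(\frac\lambda{n_1}\Big)^2\Big(1-\frac\lambda{n_1}\Big)^{n_1-2}\ge c\lambda^2 .$$
On this event $D\ne0$, so $\lambda^2\le CH(z)$. Since $\kappa_1^2\le|m_1|+e_1^2$,
$$W_1(z)\le\tfrac12\lambda+11H(z)\le C\sqrt{H(z)},\qquad\text{and hence}\qquad W_1\le C\sqrt{\eta v}. \tag{3.6}$$
This proves the lemma when $v\ge\eta^{1/3}$.

For smaller $v$, we bound the negative and positive parts of $K$ separately. Suppose $g(z)\le1/4$. Then $K(\cdot;z)\ge-1/4$, so $m_1=-1$ requires $K(Z_1';z)>1/4$. That event has probability at most $16W_1(z)/n_1$. From $K(Z_1;z)=E[m_1+e_1\mid Z_1]$ we obtain
$$n_1EK_-(Z_1;z)^2\le C\{W_1(z)^2+n_1Ee_1^2\}\le CH(z).$$
The set $\{g>1/4\}$ has probability at most $4\theta$. On it we use (3.6) and the Cauchy–Schwarz inequality. Altogether,
$$n_1\|K_-\|^2\le C(H+\sqrt{\theta H})\le C\sqrt\eta\,v.$$

For the positive part, note that
$$K(u;z)=a_1(u)+a_1(z)+2\bar b_1(u,z)-K(z;u),\qquad n_1a_1\le|b_0+n_1a_1|+\theta .$$
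Thus $\|K_+\|\le2(\sqrt\Delta+\theta)/n_1+2\|\bar b_1\|+\|K_-\|$. By (3.3), $W_1=n_1\|K\|^2\le C(\sqrt\eta\,v+v^2)$. This proves the lemma when $v<\eta^{1/3}$. ∎

**Theorem 3.1.** There is an absolute constant $c>0$ such that, under Assumptions 1 and 2, for every $P$, $n$ and $k$,
$$\operatorname{Var}N\ge c\min\{n_2v,\sqrt{n_2v}\}.$$

**Proof.** Assume $v>0$, and let $\eta\le1/64$ be a small absolute constant. If $k\Delta>\eta v$, then $\operatorname{Var}N>\eta n_2v$ and we are done. Otherwise Lemma 3.2 applies, and $B_0=v-W_1-H\ge(1-C\eta^{1/3})v$.

Replace $F$ by an independent copy $F'$. For $i\le n_2$, put
$$\chi_i=g(Z_i)-g(Z_i'),\qquad \psi_i=\chi_i+n_1\int m_i\,dP(z).$$
Let $t=\min\{1,(2n_2v)^{-1/2}\}$ and $\Theta=\sin(t\sum_i\chi_i)$. We bound $E[\Theta\sum_i\psi_i]$ from both sides.

Since $|\chi_1|\le1$, (3.5) gives, for $\eta$ small enough,
$$E[\psi_1\sin t\chi_1]\ge t(2B_0\sin1-8W_1)\ge tv .$$
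Also $E\sin t\chi_1=0$ and $E\cos t\chi_1\ge1-t^2v$. By independence,
$$E\Big[\Theta\sum_i\psi_i\Big]=n_2E[\psi_1\sin t\chi_1]\,(E\cos t\chi_1)^{n_2-1}\ge\tfrac12n_2tv. \tag{3.7}$$

Now take $D$ from Lemma 3.1 with $q=n_2$ and $z=Z$. Then
$$\sum_i\psi_i=\Big\{\sum_i\chi_i+n_1\rho(F)-n_1\rho(F')\Big\}-n_1E[D\mid F,F'].$$
By (3.4), the term in braces has second moment at most $2n_2\Delta$. By Lemma 3.1 and (3.3), $E|D|\le96\Delta$. Moreover $|\Theta|\le1$ and $\|\Theta\|\le t\sqrt{2n_2v}$. Therefore
$$E\Big[\Theta\sum_i\psi_i\Big]\le2n_2t\sqrt{\Delta v}+96n_1\Delta\le\tfrac14n_2tv+96\operatorname{Var}N .$$
Comparison with (3.7) gives $\operatorname{Var}N\ge n_2tv/384$. ∎

### 3.3 The Asymptotic Constant

Label noise raises the bound. We measure it by a fixed number $\gamma\in(0,1]$.

**Assumption 3.** For all training sets $S,S'$,
$$|R(S)-R(S')|\le\gamma\,P\{z:L(S,z)\ne L(S',z)\}.$$

Every 0–1 loss satisfies this with $\gamma=1$. The misclassification loss with labels $y=\pm1$ satisfies it whenever $|E[y\mid x]|\le\gamma$. Define
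$$V_*=\frac{k}{k-1}\sqrt{\frac{n_2v}{\pi}} .$$

**Theorem 3.2.** Let Assumptions 1–3 hold. Let $n_2\to\infty$ with $\theta$ bounded away from 0 and 1, while $P$, $L$ and $k$ otherwise vary arbitrarily. Then
$$\operatorname{Var}N\ge(1-o(1))\,V_*/\gamma .$$

**Proof.** By passing to subsequences, we may assume that $\operatorname{Var}N=O(\sqrt{n_2})$ and that $k$ is constant or tends to infinity. Put $\tau=\sqrt{n_2}/n_1$. Then $\Delta=O(\tau)$ and $k\Delta\to0$, so Lemma 3.2 gives $Eg(1-g)=W_1+H\to0$.

Call $g^*(z)=1\{g(z)>1/2\}$ the *type* of $z$. We have $\|g-g^*\|\to0$ and $p:=Eg^*=\theta+o(1)$. The function $\varepsilon=(g^*-p)/\sqrt{p(1-p)}$ is uniformly bounded.

*Step 1: resampling only a count.* Generate $F$ as follows. Give each of its positions an independent candidate point of each type, drawn from the corresponding conditional law. Order the positions at random and draw $\nu\sim\mathrm{Bin}(n_2,p)$. Use the type 1 candidates in the first $\nu$ positions and the type 0 candidates elsewhere.

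Let $F^\circ$ and $S^\circ$ result from replacing $\nu$ alone by an independent copy $\nu^\circ$. Define
$$\mathcal E(f)=\tfrac12E\{f(S,Z)-f(S^\circ,Z)\}^2 .$$
This is an expected conditional variance, so $\sqrt{\mathcal E(f)}$ is a seminorm bounded by $\|f\|$.

By (3.4) and $\|g-g^*\|\to0$, the variance of $\nu+n_1\rho(F)$ is $o(n_2)$. Assumption 3 and Jensen's inequality give
$$2\gamma\,\mathcal E(L)\ge E|\rho(F)-\rho(F^\circ)|=\frac{E|\nu-\nu^\circ|+o(\sqrt{n_2})}{n_1}.$$
By the central limit theorem, $E|\nu-\nu^\circ|\sim2\sqrt{n_2v/\pi}$. Hence
$$n\,\mathcal E(L)\ge(1-o(1))V_*/\gamma . \tag{3.8}$$
In particular $\tau=O(\mathcal E(L))$. It remains to prove $\Delta\ge(1-o(1))\mathcal E(L)$.

*Step 2: discarding a part of the loss.* In each training coordinate, split $L^2(P)$ orthogonally into the constants, the span of $\varepsilon$, and the space $\mathcal G$ of functions with mean zero within each type. Accordingly write $L=L_0+L_1+L_2$, where:

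- $L_0$ collects the components that are constant in every coordinate of $F$;
- $L_1$ collects those that lie in $\mathcal G$ in one coordinate of $F$ and are constant in its other coordinates;
- $L_2$ is the rest.

Clearly $\mathcal E(L_0)=0$. Next, $L_1=\sum_{Z_i\in F}\phi(Z_i;S\setminus F,Z)$, with $\phi$ in $\mathcal G$ as a function of its first argument. Only $|\nu-\nu^\circ|$ summands change, and their changes are conditionally independent and centered. Using (3.3),
$$\mathcal E(L_1)\le C\sqrt{n_2}\,\|\phi\|^2=\frac{C\|L_1\|^2}{\sqrt{n_2}}\le\frac{C}{\sqrt{n_2}}\Big(\frac{W_1}{k-1}+4\Delta\Big)=o(\tau).$$
Thus
$$\sqrt{\mathcal E(L)}\le\|L_2\|+o(\sqrt\tau). \tag{3.9}$$

*Step 3: bounding the rest.* Let $\Omega_d$ be the part of $W_d$ in which all $d$ nonconstant training factors equal $\varepsilon$. Every other component of order $d$ has a factor in $\mathcal G$. Mark one such factor. If the other $d-1$ factors lie outside $F$, the component belongs to $L_0+L_1$. By symmetry, all placements of the factors carry equal weight. Hence, using (3.2),
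$$\begin{aligned}\|L_2\|^2&\le\sum_{d\ge1}\{(1-r_{d-1})(W_d-\Omega_d)+(1-r_d)\Omega_d\}\\&\le\frac{n_2}{n_2-1}\sum_{d\ge2}(1-s_d)W_d+\sum_{d\ge1}(r_{d-1}-r_d)\Omega_d .\end{aligned}$$
Lemmas A.1 and A.2 bound the last sum by $\sum_d\Xi_d+o(\mathcal E(L))$. Proposition 3.1 then gives $\|L_2\|^2\le\Delta+o(\mathcal E(L))$. Together with (3.8) and (3.9), this proves the theorem. ∎

## 4. Rules That Attain the Bounds

### 4.1 The Sample Quantile Case

Let $P$ be any continuous law on the line, and let $S_{(h)}$ be the $h$th smallest training point, $1\le h\le n_1$. The *quantile rule* has loss
$$L(S,z)=1\{z<S_{(h)}\},\qquad\text{so that}\qquad\theta=\frac h{n_1+1}.$$
This is the false alarm indicator of a detector whose threshold is calibrated on the training set.

**Proposition 4.1.** For the quantile rule with $n_2\ge2$, and for every $k$ and $h$,
$$\operatorname{Var}N\le C\min\{n_2v,\sqrt{n_2v}\}.$$
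If $n_2\to\infty$ with $\theta$ bounded away from 0 and 1, then, uniformly in $k\ge3$,
$$\operatorname{Var}N\le(\omega_k+o(1))V_*,\qquad \omega_k=\frac1{1+\alpha}+\alpha+\alpha^3\le1+\frac3{2(k-1)},$$
where $\alpha=(k-1)^{-1/2}$.

**Proof.** We may take $P$ uniform on $[0,1]$ and, by reflection, $\theta\le1/2$.

Among any $n_1+1$ distinct points, exactly $h$ have loss 1 when the others form the training set. The sum of these losses is constant, so its nonconstant Hoeffding components vanish:
$$(n_1-d)a_{d+1}+(d+1)\bar b_d=0,\qquad 0\le d\le n_1 .$$
Thus $b_0+n_1a_1=0$ and $\Xi_{n_1}=0$. For $1\le d<n_1$,
$$\Xi_d=(n_2-1)(1+s_d-s_{d+1})A_{d+1}\le n_2(1+\alpha^2)A_{d+1}.$$
Here we used $s_d\frac{n_2-1}{n_1-d}=s_d-s_{d+1}\le\frac{n_2-1}{n_1-1}\le\alpha^2$.

Put $W=\sum_{d\ge1}W_d=v-B_0$. Since $R(S)=S_{(h)}$ has variance $v/(n_1+2)$ and $A_1=B_0/n_1$, we have $\sum_{d\ge2}A_d\le W/n_1$. Therefore
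$$\Delta\le\sum_{d\ge1}(1-s_d)W_d+\alpha^2(1+\alpha^2)W. \tag{4.1}$$

Let $\beta_q=P\{L(S,Z)=1,\ L(S',Z)=0\}$, where $S'$ has $q$ points resampled. Then $\beta_{n_2}=\sum_{d\ge1}(1-r_d)W_d$ and $\beta_{n_1}=W$. Let $I$ count the points of $S$ below $Z$. Let $x$ and $x'$ count the removed and the inserted points below $Z$. As $I$ is uniform on $\{0,\dots,n_1\}$,
$$\beta_q=\frac1{n_1+1}\sum_{l=1}^hP(x'-x\ge l\mid I=h-l). \tag{4.2}$$

Given $I=i$, the variables $x$ and $x'$ are independent. The first is hypergeometric, and the second is beta-binomial with parameters $(q;\,i+1,\,n_1-i+1)$. For $i<h$, their variances are at most $q\theta$ and $2q\theta$, and their means differ by at most $q/(n_1+2)$. Hence the $l$th term of (4.2) is at most $4q\theta/l^2$, and
$$\beta_q\le C\min\{q\theta,\sqrt{q\theta}\}/n_1 .$$
Since $s_d\ge r_d$ and $\alpha^2W\le\beta_{n_2}$, (4.1) gives $\Delta\le3\beta_{n_2}$. This proves the first claim.

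For the second, let $q\to\infty$ and $l=O(\sqrt q)$. The two variances are $qv(1-q/n_1)+o(q)$ and $qv(1+q/n_1)+o(q)$. By the normal limits of the hypergeometric and beta-binomial laws, $(x'-x)/\sqrt{2qv}$ is asymptotically standard normal. The bound $4q\theta/l^2$ justifies dominated convergence in (4.2), so $\beta_q\sim\sqrt{qv/\pi}/n_1$.

Thus $n\beta_{n_2}\sim V_*$ and $W\sim\beta_{n_2}/\alpha$. For $k\ge3$ we have $s_d\ge r_d/w$, where $w=1-\alpha^2\ge1/2$. Consequently
$$\sum_{d\ge1}(1-s_d)W_d\le\frac{\beta_{n_2}-\alpha^2W}{1-\alpha^2}=\Big(\frac1{1+\alpha}+o(1)\Big)\beta_{n_2}.$$
Substitute this in (4.1). The bound on $\omega_k$ follows from $\omega_k=1+\alpha^2+\alpha^4/(1+\alpha)$. ∎

**Remark 1.** For $n_2=1$, the quantile rule has $N=h$ almost surely. The condition $n_2\ge2$ in Theorem 3.1 is therefore necessary.

**Remark 2.** Suppose we average $J$ independently drawn splits, or $J$ independently drawn $k$-fold partitions. Given the data, the $J$ terms are independent and identically distributed. The variance of their average is therefore at least $1/J$ times that of one term. Equality holds for the quantile rule, whose conditional mean is constant.

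For repeated $k$-fold CV, our lower bounds and Proposition 4.1 are thus divided by $J$. For random splits, the variance under a 0–1 loss is at least $v/(Jn_2)$, because
$$\operatorname{Var}\hat\mu_1=\operatorname{Var}R+E[R(1-R)]/n_2\ge v/n_2.$$
In particular, $k$ random splits of test size $n/k$ never go below the binomial variance, although $k$ folds can.

### 4.2 The Sample Mean Case

For two folds, the optimum is attained by a rule that uses the training set only through a sample mean.

Take any binary classification problem and a fixed classifier $f$ with error rate $(1-\gamma)/2$, where $0<\gamma\le1$. Add an independent feature $U$, uniform on $\mathcal I=[(1-\gamma)/2,(1+\gamma)/2]$. Let $\ell_t$ be the loss of the classifier that reverses $f$ when $U<t$. Then $E\ell_t=[t]$, the point of $\mathcal I$ nearest to $t$.

Fix $\theta_0$ in the interior of $\mathcal I$, and put $\sigma^2=\theta_0(1-\theta_0)/n_1$. With $G$ standard normal, define
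$$\xi(z)=E\,\ell_{\theta_0+\sigma G}(z),\qquad \hat t(S)=\theta_0-(\bar\xi_S-E\xi),\qquad L(S,z)=\ell_{\hat t(S)}(z),$$
where $\bar\xi_S$ is the training mean of $\xi$. The rule requires knowledge of $\gamma$.

**Proposition 4.2.** For fixed $k$ and $n\to\infty$, this rule has $\theta\to\theta_0$ and $\operatorname{Var}N=O(\sqrt n)$. For $k=2$,
$$\operatorname{Var}N\le(1+o(1))V_*/\gamma .$$

**Proof.** Let $\hat t_j=\hat t(S_j)$ and
$$M_j=\sum_{Z_i\in S_j^c}\{\ell_{\hat t_j}(Z_i)-\xi(Z_i)-[\hat t_j]+E\xi\}.$$
Since $n_2\sum_j\bar\xi_{S_j}=\sum_i\xi(Z_i)$,
$$N=n\theta_0+\sum_jM_j+n_2\sum_j([\hat t_j]-\hat t_j).$$
The last term is exponentially small in $L^2$, by Hoeffding's inequality. As $EM_j=0$, we get $\theta\to\theta_0$.

Given $S_j$, the summands of $M_j$ are independent and centered. With $\Phi$ the standard normal distribution function,
$$EM_j^2\le\frac{n_2\sigma}\gamma\,E\Psi\Big(\frac{\hat t_j-\theta_0}\sigma\Big),\qquad \Psi(y)=\int\big(1\{x<y\}-\Phi(-x)\big)^2dx .$$
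The function $\Psi$ is Lipschitz. Since $\operatorname{Var}\xi\to\theta_0(1-\theta_0)$, its argument tends in law to $G$ and has bounded second moment. Also $E\Psi(G)=\int\Phi(1-\Phi)=1/\sqrt\pi$. Hence
$$EM_j^2\le\frac{1+o(1)}\gamma\sqrt{\frac{n_2v}{\pi(k-1)}},$$
which proves $\operatorname{Var}N=O(\sqrt n)$.

For $k=2$, only components on one point from each fold are common to $M_1$ and $M_2$. So $EM_1M_2=n_2^2E[b_1(Z';Z)b_1(Z;Z')]$. Changing one training point moves $\hat t$ by at most $1/n_1$. Therefore
$$|K(u;z)|\le\zeta(z):=P\{|\hat t-U(z)|\le1/n_1\},\qquad E\zeta\le\frac2{\gamma n_1}.$$
It follows that $|b_1(u;z)|\le\zeta(z)+E\zeta$ and $|EM_1M_2|\le16/\gamma^2$. This is negligible, and the second claim follows. ∎

If the labels are the predictions of $f$, flipped independently with probability $(1-\gamma)/2$, then Assumption 3 holds with the same $\gamma$. For two folds, Theorem 3.2 is thus exact for every $\gamma\in(0,1]$. Taking $\gamma=1$ and combining the results gives the following.

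**Corollary 4.1.** Fix $\theta_0\in(0,1)$. Consider all sequences of algorithms and distributions satisfying Assumptions 1 and 2, with $n_2\to\infty$ and $\theta\to\theta_0$. The infimum of $\liminf\operatorname{Var}N/V_*$ over these sequences equals 1 if $k=2$ or $k\to\infty$. For fixed $k\ge3$ it lies in $[1,\omega_k]$.

For example, $\omega_5<1.30$ and $\omega_{10}<1.13$.

## 5. Discussion and Conclusion

Dependence between folds can remove the whole $1/n$ term from the variance of a cross-validated error rate. Under Assumptions 1 and 2, and when $n_2v\ge1$, the *variance* of the total error count is still at least a constant times the binomial *standard deviation* of a single fold.

This limits any extension of moment approximations to classification. A general formula must allow values of order $n^{-3/2}$, which (1.1) does not when the loss has nonvanishing variance. Example (1.2) shows that the lower bound depends on the loss being an indicator, a property that smoothing removes.

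We have not determined the exact constant for fixed $k\ge3$. Randomized or order-dependent algorithms and unequal folds are not covered. All results concern the variance of $\hat\mu$ about its mean $\theta$, and not its distance from the risk of a particular fitted rule.

## Appendix A

We keep the setting of the proof of Theorem 3.2. Constants may depend on the bounds on $\theta$ and on a fixed order $d$. Define
$$Q_d(S)=\binom{n_1}{d}^{-1/2}\sum_{T\subset S,\,|T|=d}\ \prod_{Z_i\in T}\varepsilon(Z_i),\qquad x_d(z)=E[L(S,z)Q_d(S)].$$
Then $|x_d|\le1$ and $\Omega_d=\|x_d\|^2$.

**Lemma A.1.** If $k\to\infty$, then $\sum_d(r_{d-1}-r_d)\Omega_d=o(\mathcal E(L))$.

**Proof.** It suffices to show that $k^{-1}\sum_d\Omega_d=o(\mathcal E(L))$. Fix $d$. The statistic $Q_d$ depends only on the number of points of type 1, so $E[Q_d(S^\circ)\mid S]=E[Q_d(S)\mid S\setminus F]$. By the symmetry of $L$ and the exchangeability of $(S,S^\circ)$,
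$$2(1-r_d)x_d(z)=E\big[\{L(S,z)-L(S^\circ,z)\}\{Q_d(S)-Q_d(S^\circ)\}\big].$$

The second factor has the same law as when all of $F$ is resampled. It is then a polynomial of degree $d$ in independent Bernoulli($p$) variables, with second moment $2(1-r_d)$. Any polynomial $Q$ of degree at most $d$ in such variables satisfies
$$\|Q\|_4\le\big(\sqrt3\,\min\{p,1-p\}^{-1/4}\big)^d\|Q\|$$
by hypercontractivity (O'Donnell, 2014, Chapter 10). Since $1-r_d\ge1/k$, Hölder's inequality gives
$$|x_d(z)|\le C\sqrt k\;P\{L(S,z)\ne L(S^\circ,z)\}^{3/4}.$$
Hence $\Omega_d\le E|x_d|^{4/3}\le Ck^{2/3}\mathcal E(L)=o(k\,\mathcal E(L))$.

For fixed $d_0$, all $d>d_0$ and large $k$, (3.2) gives $1-s_d\ge(1-w^{d_0})/2\ge d_0/(4k)$. Thus
$$k^{-1}\sum_{d>d_0}\Omega_d\le4\Delta/d_0=O(\mathcal E(L))/d_0,$$
with a constant independent of $d_0$. Let $d_0\to\infty$. ∎

**Lemma A.2.** If $k$ is fixed, then $\sum_d(r_{d-1}-r_d)\Omega_d\le\sum_d\Xi_d+o(\tau)$.

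**Proof.** Here $\tau\asymp n_1^{-1/2}$ and $H=O(\tau)$. The terms with $d>d_0\ge1$ sum to at most $w^{d_0}H$, so it suffices to treat each fixed $d$.

*An exchange estimate.* Put $\Lambda=\binom{n_1}{d}^{1/2}(a_d+b_d)$. For uniformly bounded $\phi$, define
$$I(\phi)=E[\Lambda(Z_1,\dots,Z_d;Z)\,\phi(Z_1)\,\varepsilon(Z_2)\cdots\varepsilon(Z_d)\,\varepsilon(Z)].$$
We claim that
$$|I(\phi)|\le C\tau^{3/4}\|\phi\|+o(\tau). \tag{A.1}$$
Centering $\phi$ does not change $I(\phi)$, so assume $E\phi=0$. Define $Q_\phi$ like $Q_d$, using the symmetrization of $\phi\otimes\varepsilon^{\otimes(d-1)}$ as its kernel. With the notation of Lemma 3.1 for $q=n_1$,
$$I(\phi)=E[L(S,Z)\varepsilon(Z)Q_\phi(S)]=E\Big[\Big(D+\sum_im_i\Big)\varepsilon(Z)Q_\phi(S)\Big].$$
The $m_i$ contribute zero if $d\ge2$. If $d=1$, they contribute $O(W_1/\sqrt{n_1})=o(\tau)$, by (3.5). The contribution of $D$ is at most
$$C\|D\|_{4/3}\|Q_\phi\|_4\le C\tau^{3/4}\|Q_\phi\|_4.$$

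In the expansion of $EQ_\phi^4$, a product has nonzero mean only if each index in it occurs at least twice. There are $O(n_1^{2d})$ products in which each index occurs exactly twice, and each has mean at most $\|\phi\|^4$. There are $O(n_1^{2d-1})$ others, each with mean at most $C\|\phi\|^2$. So $\|Q_\phi\|_4\le C(\|\phi\|+\tau)$, which proves (A.1).

*The symmetric part of $b_d$.* Let $\bar\Lambda$ be the symmetrization of $\Lambda$, and put
$$\Sigma(u_0,\dots,u_d)=\sum_{j=0}^dx_d(u_j)\prod_{i\ne j}\varepsilon(u_i).$$
Direct expansion gives
$$\langle\bar\Lambda,\Sigma\rangle=\Omega_d+dI(x_d),\qquad \|\Sigma\|^2=(d+1)\{\Omega_d+dI(\varepsilon)^2\}.$$
By (A.1),
$$(d+1)\|\bar\Lambda\|^2\ge2\langle\bar\Lambda,\Sigma\rangle-\frac{\|\Sigma\|^2}{d+1}\ge(1-o(1))\Omega_d-o(\tau).$$
Put $\bar B=(d+1)\binom{n_1}{d}\|\bar b_d\|^2$. By orthogonality, the left side is at most $\bar B+(d+1)A_d$. Identity (3.1) gives $A_d=O(1/n_1)=o(\tau)$. Hence
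$$\bar B\ge(1-o(1))\Omega_d-o(\tau).$$

*Conclusion.* Let $y=\sqrt{n_1A_{d+1}}$. The triangle inequality gives
$$\Xi_d\ge\frac{n_2-1}{n_1}y^2+s_d\Big(\sqrt{\bar B}-\frac{|Y-d+1|}{\sqrt{n_1(n_1-d)}}\,y\Big)^2 .$$
Minimizing over $y$, and reading $0^0=1$, we get
$$\Xi_d\ge(1-o(1))\frac{(1-w)w^{d-1}}{1-w+w^{d+1}}\,\bar B\ge(1-o(1))(1-w)w^{d-1}\bar B .$$
Finally, $r_{d-1}-r_d=(1+o(1))(1-w)w^{d-1}$ and $\Xi_d=O(\tau)$. Therefore $(r_{d-1}-r_d)\Omega_d\le\Xi_d+o(\tau)$. ∎

## References

M. Austern and W. Zhou. Asymptotics of cross-validation. arXiv:2001.11111, 2020.

R. R. Bahadur. A note on quantiles in large samples. *Annals of Mathematical Statistics*, **37**: 577–580, 1966.

Y. Bengio and Y. Grandvalet. No unbiased estimator of the variance of k-fold cross-validation. *Journal of Machine Learning Research*, **5**: 1089–1105, 2004.

H. Du, Z. Liu, X. Li and B. Guo. How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377, 2026.

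D. L. Duttweiler. The mean-square error of Bahadur's order-statistic approximation. *Annals of Statistics*, **1**: 446–453, 1973.

E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, **29**: 427–437, 2002.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, **19**: 293–325, 1948.

M. Markatou, H. Tian, S. Biswas and G. Hripcsak. Analysis of variance of cross-validation estimators of the generalization error. *Journal of Machine Learning Research*, **6**: 1127–1168, 2005.

I. Nachum, R. Urbanke and T. Weinberger. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554, 2025.

C. Nadeau and Y. Bengio. Inference for the generalization error. *Machine Learning*, **52**: 239–281, 2003.

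N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

E. Pintelas. The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595, 2026.
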